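\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Net}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}

\title{Polynomial versus Exponential Memory in Backward Induction\\ for EV Charging with Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

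\begin{abstract}
We study how many bits an approximate dynamic programming algorithm for electric vehicle (EV) charging must carry between stages. The algorithm makes one backward pass over $T$ stages, sees each stage in full, and has unlimited computing time. We assume that the optimal value functions are bounded by $1$ and lie within $\eps$ of affine functions of the state of $n$ vehicle categories. Without grid limits, $\tilde O(nT)$ bits suffice for error $O(T\eps)$, measured up to an additive constant. We then add one constraint per stage, which holds the total load constant. For convex costs with exponentially many linear pieces, and any fixed backlog fraction in $(0,1)$ other than $1/2$, every algorithm with at most $e^{cn}/T^2$ bits has worst-case error $\Omega(\min\{1,\lambda^T\eps\})$, where $c>0$ and $\lambda>1$. The rate $\lambda$ approaches its largest possible value, $2$, as the backlog fraction tends to $0$. For general dynamic programs approximated by sums of per-category functions from a fixed finite-dimensional space, we prove a dichotomy. The first behavior occurs if the difference body of the convex hull of the features is a zonoid, and the second occurs otherwise.
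\end{abstract}

\section{Introduction}
An aggregator that controls the charging of many EVs can sell their flexibility to the grid, for instance by keeping the total load inside an agreed band. Shao, Harirchi, Dave and Gupta \cite{shao} model this task as a dynamic program. They group the vehicles into categories, which interact only through a lower and an upper limit on the total load. The value functions are too large to store, so each Bellman update is followed by a fit in an approximating class. They prove that this fitted value iteration converges as the class and the sample sizes grow without bound, assuming that the fit is consistent and approximately non-expansive in the supremum norm. Under that assumption the errors of successive stages add rather than multiply.

We ask how far this convergence theorem can be made quantitative. Suppose that a small class approximates every optimal value function well. Can the errors be made to add while only polynomially many bits are stored? We allow any representation and any update rule. We also allow convex costs, since the proof in \cite{shao} uses its linear cost only through Lipschitz continuity. The answer depends on the shape of the state space, and the grid constraint alone is enough to change it.

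\subsection{Related works}
\subsubsection{Value Iteration with a Stable Fit}
Gordon \cite{gordon} and Tsitsiklis and Van Roy \cite{tvr} proved convergence for non-expansive fits and showed that least squares can diverge. Munos and Szepesv\'ari \cite{munos} obtained finite-sample bounds when the class is nearly closed under the Bellman operator. Guestrin et al.\ \cite{gkp} studied best fits in the supremum norm. The amplification caused by a linear fit is analyzed in \cite{zanette,maran}. Separable approximations, which we also consider, are standard in resource allocation \cite{powell}.

\subsubsection{Lower Bounds on Samples}
Du et al.\ \cite{du} and Lattimore et al.\ \cite{lsw} proved exponential query lower bounds for nearly linear value functions. Weisz et al.\ \cite{was} and Wang et al.\ \cite{wfk} did so for exactly linear action-value functions, in planning and in offline evaluation respectively. From this literature we take the use of exponentially large random families and of a signal that changes geometrically along the horizon.

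\subsubsection{Communication and Metric Geometry}
Our lower bounds use the pointer-chasing argument of Nisan and Wigderson \cite{nw}, with the input divided as in the chained index problem \cite{cdk}. They also use Maurey's sampling argument \cite{pisier} and the Fourier criterion for subspaces of $L_1$ \cite{koldobsky}. Our algorithm combines metrics of negative type \cite{schoenberg}, the variance argument behind Kirszbraun's theorem \cite{kirszbraun}, and the farthest-point iteration of B\u adoiu and Clarkson \cite{bc}.

\medskip
The divergence examples above concern particular fitting rules, and the sample bounds do not constrain an algorithm that knows each stage completely. We are not aware of earlier bounds on the trade-off between memory and error growth for such algorithms when only the optimal value functions are assumed to be approximable.

\subsection{Our Contribution}
All results assume that the optimal value functions are bounded by $1$ and within $\eps$ of the given class. Errors are measured up to an additive constant.
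\begin{enumerate}
\item We give an algorithm with error $48T\eps$ and $\tilde O(DT)$ bits for every $D$-dimensional class whose span seminorm has negative type. It needs neither a non-expansive fit nor closure under the Bellman operator. It covers affine functions of the charging state when there are no grid limits.
\item Under a constant-load constraint, with a fixed backlog fraction in $(0,1)\setminus\{1/2\}$, we construct convex charging problems on which the error of any one-pass algorithm with at most $e^{cn}/T^2$ bits grows geometrically. All but one of their value functions are exactly affine. The rate tends to $2$ as the backlog fraction tends to $0$, which matches the best fit in the supremum norm.
\item For separable classes and general dynamic programs, we determine exactly which of the two behaviors occurs. Any two features per category give linear error growth. A lookup table with four entries per category gives geometric growth.
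\end{enumerate}
Our algorithm takes exponential time, and the lower bounds concern one backward pass. The hard charging problems have costs with exponentially many pieces. Some such complexity is unavoidable, because an instance with a short description can be carried in memory whole. Thus the lower bounds limit what the convergence analysis of \cite{shao} can deliver, but do not apply to its special case of linear costs.

\subsection{Outline of the Paper}
Section \ref{sec:model} describes the model and Section \ref{sec:main} states the theorems. Section \ref{sec:prop} develops the tools for the lower bounds, and Section \ref{sec:proofs} proves the theorems. Section \ref{sec:forward} shows that the error also affects the charging decision. Section \ref{sec:concl} concludes. A Fourier construction is deferred to the appendix.

\subsection{Notations}
We write $[K]=\{1,\dots,K\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the supremum norm. The span seminorm is $\spn(f)=\sup f-\inf f\le2\|f\|_\infty$. For a distribution $P$, we write $Pf=\int f\,dP$. The notation $\tilde O$ hides factors logarithmic in $T$ and $1/\eps$.

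\section{Problem Formulation}\label{sec:model}
A dynamic program on a compact metric space $\X$ has Bellman operators
\[
H_sv(x)=\inf_{u\in\Gamma_s(x)}\big\{c_s(x,u)+P_{s,x,u}v\big\},\qquad s=1,\dots,T.
\]
The action sets are nonempty and the costs are bounded. The transition laws are finitely supported, as in \cite{shao}. The optimal value functions are $v^*_{T+1}=0$ and $v^*_s=H_sv^*_{s+1}$. Each $H_s$ is monotone and commutes with the addition of constants. Hence it is non-expansive for both $\|\cdot\|_\infty$ and $\spn$.

\subsection{State of the Charging System}
In \cite{shao}, a category is specified by an arrival time, an energy request and a parking time. Its state consists of the number of its vehicles and their remaining demand. The allocation vector $u$ obeys rate limits, deadlines, and the grid constraint $d^1_s\le\one^\top u\le d^2_s$. Index the categories by time since arrival, and use a common bound on the arrival counts. Without the grid constraint, the feasible states then form a product of planar compact sets, one per category.

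Our lower bound uses a special case, the \emph{two-slot problem}. In each slot $s<T$, vehicles of $n$ categories arrive and stay for two slots. The counts are deterministic and give every category the same total request, which is our unit of energy. The charging rate is high enough to serve any request in one slot. The state $z\in[0,1]^n$ is the remaining demand of the departing categories. If the next state is $z'$, the allocation is $u=(z,\one-z')$. The cost is a convex function of $u$, or equivalently of $(z,z')$, so
\begin{equation}\label{eq:two}
H_sv(z)=\inf_{z'\in\X}\{c_s(z,z')+v(z')\}.
\end{equation}
Nobody arrives in slot $T$, and $c_T$ depends on $z$ only.

Without grid limits, $\X=[0,1]^n$. The constant-load constraint $d^1_s=d^2_s=n$ for $s<T$ says that $\one^\top z'=\one^\top z$. If the initial \emph{backlog fraction} $\one^\top z/n$ is $\alpha$, the state space therefore becomes
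\[
\Z_\alpha=\{z\in[0,1]^n:\one^\top z=\alpha n\}.
\]

\subsection{Backward Algorithms}
A \emph{backward algorithm with $B$ bits} processes the stages in the order $s=T,\dots,1$, starting from a fixed string $m_{T+1}$. At stage $s$ it receives $m_{s+1}$ and the complete data of that stage, and produces $m_s\in\{0,1\}^B$. Its estimate $\hat v_s$ is decoded from $m_s$. Computation within a stage is unrestricted. A random seed, independent of the instance, is available to all stages and to the decoder at no charge.

Fitted value iteration is a backward algorithm whenever a member of its approximating class is stored in $B$ bits. This is so for every architecture, loss function and number of samples.

Let $\F$ be a linear space of continuous functions on $\X$, of finite dimension $D\ge1$, and let $0<\eps\le1$. The algorithm knows $\F$, $\eps$ and $T$. Its estimates need not lie in $\F$.

\begin{assumption}\label{asm}
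For every $s$, $\|v^*_s\|_\infty\le1$ and $\min_{f\in\F}\|v_s^*-f\|_\infty\le\eps$.
\end{assumption}

\subsection{Key Challenges}\label{sec:challenge}
Let $\Net\ni0$ be an $\eps$-net of the ball of radius $2$ in $(\F,\|\cdot\|_\infty)$. By the volume bound, we may take $|\Net|\le(5/\eps)^D$. Under Assumption \ref{asm} there are
\begin{equation}\label{eq:net}
f_s\in\Net\quad\text{with}\quad\|f_s-v_s^*\|_\infty\le2\eps,\qquad f_{T+1}=0.
\end{equation}
The natural algorithm takes $\hat v_s$ to be a point of $\Net$ nearest to $H_s\hat v_{s+1}$. By the triangle inequality, its errors $e_s=\|\hat v_s-v_s^*\|_\infty$ satisfy $e_s\le2e_{s+1}+2\eps$. Thus $O(D\log(2/\eps))$ bits always give
\begin{equation}\label{eq:double}
\|\hat v_1-v_1^*\|_\infty\le2^{T+1}\eps.
\end{equation}
The factor $2$ arises because $H_s\hat v_{s+1}$ may be about as far from $\F$ as it is from $v_s^*$. The question is whether polynomially many more bits can remove this factor.

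\section{Memory and Error of Backward Algorithms}\label{sec:main}
We say that $\F$ has \emph{negative type} if there is a map $\Psi$ from $\F$ to a Hilbert space such that $\|\Psi(f)-\Psi(g)\|^2=\spn(f-g)$ for all $f,g\in\F$.

\begin{theorem}\label{thm:upper}
If $\F$ has negative type, there is a deterministic backward algorithm with $O(DT\log(2T)\log(2/\eps))$ bits such that, under Assumption \ref{asm}, for all $s$,
\[
\spn(\hat v_s-v_s^*)\le48T\eps,\qquad\|\hat v_s-v_s^*\|_\infty\le49T^2\eps.
\]
\end{theorem}

\begin{definition}
Let $\lambda>1$. A sequence of classes $\F_n$ is \emph{$\lambda$-hard} if there are $c>0$ and $n_0$ with the following property. For all $n\ge n_0$, $T\ge2$ and $\eps\in(0,1]$, and every backward algorithm with $B\le e^{cn}/T^2$ bits, some instance satisfying Assumption \ref{asm} has
\[
\Pr\Big(\spn(\hat v_1-v_1^*)\ge c\min\{1,\lambda^T\eps\}\Big)\ge\frac34.
\]
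\end{definition}

\begin{theorem}\label{thm:grid}
\begin{enumerate}
\item[(i)] The affine functions on a product of $n$ compact subsets of $\R$ or $\R^2$ have negative type. Thus Theorem \ref{thm:upper} applies to charging without grid limits, with $D\le2n+1$.
\item[(ii)] For every $\alpha\in(0,1)\setminus\{1/2\}$, the affine functions on $\Z_\alpha$ are $\lambda$-hard for some $\lambda>1$. If $\alpha<1/9$, this holds whenever
\[
1<\lambda<2\,\frac{1-\sqrt\alpha}{1+\sqrt\alpha}.
\]
The instances are two-slot problems in which each cost is a maximum of $e^{O(n)}$ affine functions, $v_1^*,\dots,v_{T-1}^*$ are affine, and $\|v_T^*\|_\infty\le\eps$.
\end{enumerate}
\end{theorem}

By \eqref{eq:double}, no rate above $2$ is possible in (ii). For $\eps=1/n$, part (ii) gives constant error after $O(\log n)$ stages unless exponentially many bits are stored.

We next consider separable classes. Fix a compact metric space $S$, the state space of one category, and continuous features $\varphi:S\to\R^q$. After removing redundant features and rescaling, we may assume that $Q=\conv\varphi(S)$ has nonempty interior and lies in the unit ball. On $\X=S^n$, let
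\[
\F_n^\varphi=\Big\{x\mapsto\theta_0+\sum_{l=1}^n\ip{\theta_l}{\varphi(x_l)}:\ \theta_0\in\R,\ \theta_1,\dots,\theta_n\in\R^q\Big\}.
\]
An origin-symmetric compact convex set is a \emph{zonoid} if its support function is $\theta\mapsto\int|\ip\theta u|\,d\mu(u)$ for a finite positive measure $\mu$ on the sphere.

\begin{theorem}\label{thm:dich}
If the difference body $Q-Q$ is a zonoid, then every $\F^\varphi_n$ has negative type, and Theorem \ref{thm:upper} applies with $D=qn+1$. Otherwise the classes $\F_n^\varphi$ are $\lambda$-hard for some $\lambda>1$.
\end{theorem}

\begin{remark}\label{rem:zonoid}
Every origin-symmetric compact convex set in the plane is a zonoid, and every face of a zonoid is centrally symmetric \cite{bolker}. So the first case includes all choices of two features, such as tables with three entries per category. For tables with four or more entries, $Q$ is a simplex of dimension at least $3$. Then $Q-Q$ has a triangular face, and the second case applies. The same threshold separates continuous piecewise linear functions on two fixed intervals from those on three.
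\end{remark}

\section{Properties of Expanding Families}\label{sec:prop}
The lower bounds use a square table of functions in which two entries of the same row are farther apart than entries of different rows. A Bellman operator can then map the entries of one row to magnified entries of different rows. The algorithm will not know which entry is the true value function, so its uncertainty is magnified at each stage.

\begin{definition}
Let $K\ge2$, $\lambda>1$ and $0<\gamma\le1$. Functions $f_{ij}\in\F$, $i,j\in[K]$, with $\|f_{ij}\|_\infty\le1$ form a \emph{$(K,\lambda,\gamma)$-expanding family} if, for all $b,k\in[K]$, all $\sigma:[K]\to[K]$ and all probability vectors $w$ on $[K]\setminus\{k\}$,
\begin{align}
\max_{\X}\Big(\sum_jw_jf_{bj}-f_{bk}\Big)&\ge\gamma,\label{eq:sep}\\
\max_{\X}\Big(\sum_jw_jf_{bj}-f_{bk}\Big)&\ge\lambda\max_{\X}\Big(\sum_jw_jf_{j\sigma(j)}-f_{k\sigma(k)}\Big).\label{eq:exp}
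\end{align}
\end{definition}

\subsection{Growth of the Error}
Let $\sigma_1,\dots,\sigma_T:[K]\to[K]$ and $b_{T+1}\in[K]$ be independent and uniformly random. Put $b_{T+2}=1$ and $b_s=\sigma_s(b_{s+1})$ for $s\le T$. The first lemma is the standard pointer-chasing estimate in the form we need.

\begin{lemma}\label{lem:pointer}
Suppose that $m_{T+1}$ is constant and each $m_s\in\{0,1\}^B$ is a function of $(m_{s+1},\sigma_s,b_{s+2})$. Then the law of $(m_1,b_2,b_1)$ is within total variation distance $T\sqrt{B/K}$ of a law whose last coordinate is uniform and independent of the first two.
\end{lemma}
\begin{proof}
Call a law with the latter property \emph{blind}. The law of $(m_{T+1},b_{T+2},b_{T+1})$ is blind. The triple $(m_s,b_{s+1},b_s)$ is obtained from $(m_{s+1},b_{s+2},b_{s+1})$ by a Markov kernel, which draws the independent table $\sigma_s$. Kernels do not increase total variation. It therefore suffices to show that this kernel maps a blind law to within $\sqrt{B/K}$ of a blind law.

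For a blind input, $b_{s+1}$ is uniform and independent of $(m_s,\sigma_s)$, and $b_s$ is uniform. The entries of $\sigma_s$ are independent, so the mutual information, in bits, satisfies
\[
I(b_s;m_s,b_{s+1})=\frac1K\sum_jI(\sigma_s(j);m_s)\le\frac{I(\sigma_s;m_s)}K\le\frac BK.
\]
Pinsker's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:lower}
Suppose that $\F$ contains a $(K,\lambda,\gamma)$-expanding family and $\X$ has at least $K^2$ points. Let $T\ge2$ and $a=\min\{1,\gamma^3\lambda^{T-2}\eps/256\}$. For every backward algorithm with $B$ bits, some instance satisfying Assumption \ref{asm} has
\[
\Pr\big(\spn(\hat v_1-v_1^*)<\gamma a\big)\le1/K+T\sqrt{B/K}.
\]
In this instance $v_s^*\in\F$ for $s<T$, and $\|v_T^*\|_\infty\le\eps$. If $\X$ is convex and $\F$ consists of affine functions, the instance can be taken of the form \eqref{eq:two}, with each $c_s$ a maximum of $K$ affine functions and $c_T$ independent of the next state.
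\end{lemma}
\begin{proof}
We call the last situation the affine case.

\emph{Step 1: Functions for the last stage.} We construct functions $g_{ij}$ with $\|g_{ij}\|_\infty\le\eps$, and states $x_{bk}$, such that
\begin{align}
g_{ij}(x_{bk})&\le g_{bk}(x_{bk})&&\text{for all $i\ne b$ and all $j$},\label{eq:g1}\\
g_{bj}(x_{bk})&\ge g_{bk}(x_{bk})+\gamma^3\eps/128&&\text{for all }j\ne k.\label{eq:g2}
\end{align}
In general, take distinct states $x_{ij}$, and let $g_{ij}$ be $\eps$ times the indicator of $\{x_{ik}:k\ne j\}$.

In the affine case we need affine $g_{ij}$. By \eqref{eq:sep} and the minimax theorem, there are states $y_k$ with $(f_{1j}-f_{1k})(y_k)\ge\gamma$ for all $j\ne k$. Put $\tau=\gamma/8$ and
\[
x_{bk}=(1-\tau)y_b+\tau y_k,\qquad
g_{ij}=\frac\eps2\Big[-f_{1i}+\tau\big(f_{1j}-(1-\tau)f_{1j}(y_i)\big)\Big].
\]
Then $g_{bj}(x_{bk})=\frac\eps2[-f_{1b}(x_{bk})+\tau^2f_{1j}(y_k)]$, which gives \eqref{eq:g2}. For $i\ne b$ we have $(g_{bk}-g_{ij})(x_{bk})\ge\frac\eps2[(1-\tau)\gamma-2\tau-4\tau]\ge0$, which is \eqref{eq:g1}.

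\emph{Step 2: The instance.} An action is any finitely supported law $P$ of the next state. Put $a_s=a\lambda^{1-s}$ and
\begin{align*}
c_T(x,P)&=\max_i\,g_{i\sigma_T(i)}(x),\\
c_{T-1}(x,P)&=\max_j\big[a_{T-1}f_{j\sigma_{T-1}(j)}(x)-Pg_{b_{T+1}j}\big],\\
c_s(x,P)&=\max_j\big[a_sf_{j\sigma_s(j)}(x)-a_{s+1}Pf_{b_{s+2}j}\big],\qquad s\le T-2.
\end{align*}
In the affine case, allow only point masses $P$. The data of stage $s$ depend only on $(\sigma_s,b_{s+2})$, and $\|v_T^*\|_\infty\le\eps$. We claim that
\begin{equation}\label{eq:values}
v_s^*=a_sf_{b_{s+1}b_s}\qquad(s<T).
\end{equation}
This implies Assumption \ref{asm}. To prove it, fix $x$ and write $b=b_{s+2}$, $k=b_{s+1}$ and $\sigma=\sigma_s$.

Let $s=T-1$. Since $v_T^*\ge g_{bk}$, the term $j=k$ shows that $v_s^*(x)\ge a_sf_{k\sigma(k)}(x)$. The point mass at $x_{bk}$ attains this value. Indeed, $v_T^*(x_{bk})=g_{bk}(x_{bk})$ by \eqref{eq:g1}, and the term $j=k$ is the largest by \eqref{eq:g2}, because $2a_{T-1}\le\gamma^3\eps/128$.

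Let $s\le T-2$, and assume \eqref{eq:values} for $s+1$. Then
\[
v_s^*(x)-a_sf_{k\sigma(k)}(x)=a_{s+1}\inf_P\max_j\Big[\lambda\big(f_{j\sigma(j)}-f_{k\sigma(k)}\big)(x)-P(f_{bj}-f_{bk})\Big].
\]
The term $j=k$ is zero. The vectors $(Pf_{bj})_j$ form a compact convex set, also in the affine case. By the minimax theorem, the minimum over $P$ of the maximum over $j\ne k$ equals
\[
\max_w\Big[\lambda\Big(\sum_jw_jf_{j\sigma(j)}-f_{k\sigma(k)}\Big)(x)-\max_{\X}\Big(\sum_jw_jf_{bj}-f_{bk}\Big)\Big].
\]
This is at most $0$ by \eqref{eq:exp}, which proves \eqref{eq:values}.

\emph{Step 3: Decoding.} By \eqref{eq:sep}, $\spn(f_{bj}-f_{bk})\ge2\gamma$ for $j\ne k$. If $\spn(\hat v_1-v_1^*)<\gamma a$, then $b_1$ is the unique $j$ with $\spn(\hat v_1-af_{b_2j})<\gamma a$. For each fixed random seed, this rule guesses $b_1$ from $(m_1,b_2)$. By Lemma \ref{lem:pointer}, it succeeds with probability at most $1/K+T\sqrt{B/K}$. Averaging over the seed and then fixing the instance gives the result.
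\end{proof}

\subsection{Random Expanding Families}
We treat $\Z_\alpha$ and $S^n$ together. For $\Z_\alpha$, let $q=1$, $\varphi(z)=z$ and $\ell(\theta,t)=\alpha t+(\theta-t)^+$. For $S^n$, let $\ell(\theta,t)=\max_{y\in Q}\ip\theta y$, which does not depend on $t$. In both cases $\ell$ is $1$-Lipschitz in each argument, and
\begin{equation}\label{eq:dual}
\max_{x\in\X}\frac1n\sum_{l=1}^n\ip{\theta_l}{\varphi(x_l)}=\min_{t\in\R}\frac1n\sum_{l=1}^n\ell(\theta_l,t).
\end{equation}
For $\Z_\alpha$ this is linear programming duality. For an integrable random vector $\xi$, define
\[
M(\xi)=\inf_{t\in\R}\E\,\ell(\xi,t).
\]
This functional is positively homogeneous and satisfies $|M(\xi)-M(\xi')|\le\E|\xi-\xi'|$. By Jensen's inequality, $M(\xi)\ge0$ when $\E\xi=0$.

An \emph{array} is a family of integrable random vectors $\xi_{ij}=F(U,U_i,U_{ij})\in\R^q$, $i,j\ge0$, where $F$ is measurable and all the $U$'s are independent and uniform on $[0,1]$. Thus it may use global randomness, randomness for each row, and randomness for each entry. For a finitely supported probability vector $w$ on $\{1,2,\dots\}$, define the row and column combinations
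\[
R_w=\sum_{j\ge1}w_j\xi_{0j}-\xi_{00},\qquad C_w=\sum_{j\ge1}w_j\xi_{j0}-\xi_{00}.
\]

\begin{lemma}\label{lem:random}
Let $\lambda>1$. If some array satisfies
\begin{equation}\label{eq:gain}
\inf_w\,[M(R_w)-\lambda M(C_w)]>0,
\end{equation}
then there are $c_0,\gamma>0$ such that, for all large $n$, the class contains a $(\lfloor e^{c_0n}\rfloor,\lambda,\gamma)$-expanding family. Consequently the classes are $\lambda$-hard. Moreover, if \eqref{eq:gain} holds with $1$ in place of $\lambda$, then it holds for some $\lambda>1$.
\end{lemma}
\begin{proof}
The last statement follows from $M(C_w)\le2\E|\xi_{00}|$.

Replacing $\xi_{ij}$ by $0$ when $|\xi_{ij}|>L$ changes $M(R_w)$ and $M(C_w)$ by at most $2\E[|\xi_{00}|;|\xi_{00}|>L]$. After truncating at a large $L$ and rescaling, we may thus assume that $|\xi_{ij}|\le1$ and, for some $\gamma\in(0,1]$,
\[
M(R_w)\ge\lambda M(C_w)+2\gamma\quad\text{for all }w.
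\]
Take independent copies $\xi^1,\dots,\xi^n$ of the array, and put
\[
f_{ij}(x)=\frac1n\sum_{l=1}^n\ip{\xi^l_{ij}}{\varphi(x_l)},\qquad i,j\in[K].
\]
Let $\delta=\gamma/(2+2\lambda)$ and $r=\lceil4/\delta^2\rceil$. Call $w$ \emph{sparse} if it is an average of $r$ point masses.

For fixed $b,k,\sigma,w$, the coefficient vectors of the two functions maximized in \eqref{eq:exp} are, respectively, $n$ independent copies of $R_w$ and $n$ independent copies of $C_w$. They have norm at most $2$, so $t$ can be restricted to $[-2,2]$ in \eqref{eq:dual} and in $M$. Apply Hoeffding's inequality on a grid of values of $t$ with mesh $\delta/4$. The two maxima are then within $\delta$ of $M(R_w)$ and $M(C_w)$, except with probability $C_1e^{-c_1n}$, where $c_1,C_1>0$ depend only on $\delta$.

For sparse $w$, only $r+1$ values of $\sigma$ matter, so there are at most $K^{2r+3}$ cases. If $K=\lfloor e^{c_0n}\rfloor$ with $c_0$ small, some realization satisfies all these estimates. Fix it.

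Now let $w$ be arbitrary, and let $\hat w$ be the empirical law of $r$ independent draws from $w$. Replacing $w$ by $\hat w$ changes each of the two functions by at most $r^{-1/2}$ in expected supremum norm, since each of its $n$ coefficient vectors has variance at most $1/r$. Hence some sparse $\hat w$ changes both by at most $\delta$. The left maximum in \eqref{eq:exp} is therefore at least $\lambda M(C_{\hat w})+2\gamma-2\delta$, and the right maximum is at most $M(C_{\hat w})+2\delta$. Since $M(C_{\hat w})\ge0$, both \eqref{eq:sep} and \eqref{eq:exp} follow.

Finally, $\X$ has at least $2^n\ge K^2$ points if $c_0$ is small. If $B\le e^{c_0n/2}/T^2$, the probability in Lemma \ref{lem:lower} tends to $0$ as $n\to\infty$, uniformly in $T$ and $\eps$. This gives $\lambda$-hardness.
\end{proof}

\section{Proofs of the Theorems}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:upper}}
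The algorithm stores a Hilbert ball of candidate value functions, whose center is described by a short list. For a list $\mathbf g=(g_1,\dots,g_i)$ in $\Net$, with repetitions allowed, let $\mu(\mathbf g)$ be the mean of the points $\Psi(g_j)$, and let
\begin{equation}\label{eq:var}
\Var(\mathbf g)=\frac1i\sum_j\|\Psi(g_j)-\mu(\mathbf g)\|^2=\frac1{2i^2}\sum_{j,l}\spn(g_j-g_l).
\end{equation}

\begin{lemma}\label{lem:list}
Let $\mathcal A\subseteq\Net$ be nonempty, and suppose that every list in $\mathcal A$ has variance at most $V$. Then some list $\mathbf g$ in $\mathcal A$, of length $O(T\log(2T))$, satisfies $\|\Psi(g)-\mu(\mathbf g)\|^2\le(1+1/T)V$ for all $g\in\mathcal A$.
\end{lemma}
\begin{proof}
Choose $k=O(T\log(2T))$ such that $h_k=\sum_{i\le k}1/i\le k/(T+1)$. Pick $g_1\in\mathcal A$. Given $g_1,\dots,g_i$, put $\mu_i=\mu(g_1,\dots,g_i)$, and let $g_{i+1}\in\mathcal A$ maximize $\|\Psi(g)-\mu_i\|$. The update formula for a sum of squared deviations gives
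\[
\sum_{i=1}^{k-1}\frac i{i+1}\|\Psi(g_{i+1})-\mu_i\|^2=k\Var(g_1,\dots,g_k)\le kV.
\]
The weights sum to $k-h_k\ge kT/(T+1)$. So $\|\Psi(g_{i+1})-\mu_i\|^2\le(1+1/T)V$ for some $i<k$. Take $\mathbf g=(g_1,\dots,g_i)$.
\end{proof}

Put $\rho_{T+1}=0$ and $\rho_s=(1+1/T)(\rho_{s+1}+8\eps)$, so that $\rho_s\le8eT\eps$. The algorithm stores a list $\mathbf g_s$, starting from $\mathbf g_{T+1}=(0)$. The list represents the set
\[
\mathcal S_s=\{f\in\Net:\|\Psi(f)-\mu(\mathbf g_s)\|^2\le\rho_s\}.
\]
We maintain $f_s\in\mathcal S_s$, with $f_s$ as in \eqref{eq:net}. At stage $s$ the algorithm computes
\[
\mathcal A_s=\{g\in\Net:\ \spn(g-H_sf)\le8\eps\text{ for some }f\in\mathcal S_{s+1}\}.
\]
This set contains $f_s$, because $\|f_s-H_sf_{s+1}\|_\infty\le4\eps$.

Take any list $\mathbf g$ in $\mathcal A_s$, with witnesses $f^1,f^2,\dots\in\mathcal S_{s+1}$. Non-expansiveness gives $\spn(g_j-g_l)\le\spn(f^j-f^l)+16\eps$. The witnesses have variance at most $\rho_{s+1}$, since their images lie in a ball of that squared radius. By \eqref{eq:var},
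\[
\Var(\mathbf g)\le\rho_{s+1}+8\eps.
\]
Lemma \ref{lem:list} now provides a list $\mathbf g_s$ in $\mathcal A_s$ for which $\mathcal A_s\subseteq\mathcal S_s$. This preserves the invariant. The list takes $O(T\log(2T)\log|\Net|)$ bits.

Let $\hat v_s$ be the average of the functions in $\mathbf g_s$, plus a constant. By convexity of $\spn$,
\[
\spn(\hat v_s-f_s)\le\|\Psi(f_s)-\mu(\mathbf g_s)\|^2+\Var(\mathbf g_s)\le2\rho_s.
\]
Hence $\spn(\hat v_s-v_s^*)\le16eT\eps+4\eps\le48T\eps$.

To choose the constant, fix $x_0\in\X$. Store as $\hat v_s(x_0)$ the number $H_s\hat v_{s+1}(x_0)$, clipped to $[-1,1]$ and rounded to a multiple of $\eps$, with $\hat v_{T+1}=0$. Then
\[
\|\hat v_s-v_s^*\|_\infty\le\|\hat v_{s+1}-v_{s+1}^*\|_\infty+\eps+48T\eps,
\]
which gives the second bound.\qed

\subsection{Proof of Theorem \ref{thm:grid}}\label{sec:pfgrid}
(i) Consider any product $\prod_lS_l$ with features $\varphi_l$ and hulls $Q_l=\conv\varphi_l(S_l)$. Suppose that each $Q_l-Q_l$ is a zonoid, with measure $\mu_l$. For $f(x)=\theta_0+\sum_l\ip{\theta_l}{\varphi_l(x_l)}$,
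\[
\spn(f)=\sum_l\max_{y\in Q_l-Q_l}\ip{\theta_l}y=\sum_l\int|\ip{\theta_l}u|\,d\mu_l(u).
\]
Fix coefficients for each $f$, and define $\Psi(f)\in\bigoplus_lL_2(\mu_l\otimes dt)$ by
\[
\Psi(f)(l,u,t)=\one\{t\le\ip{\theta_l}u\}-\one\{t\le0\}.
\]
This map shows that the class has negative type. By Remark \ref{rem:zonoid}, the hypothesis holds when each $Q_l$ has dimension at most $2$.

(ii) The affine bijection $z\mapsto\one-z$ exchanges $\Z_\alpha$ and $\Z_{1-\alpha}$, so we assume $\alpha<1/2$. By Lemma \ref{lem:random} and the affine case of Lemma \ref{lem:lower}, it suffices to verify \eqref{eq:gain}. For every $t$ and every event $\mathcal E$ of probability $\alpha$, the definition of $M$ gives
\begin{equation}\label{eq:cvar}
\alpha t+\E[\xi-t;\mathcal E]=\E[\xi;\mathcal E]\le M(\xi)\le\alpha t+\E(\xi-t)^+.
\end{equation}

Let $I_i$ and $J_{ij}$ be independent Bernoulli variables with mean $p$. The \emph{basic array} is $\xi_{ij}=I_i(1-2J_{ij})$. The event $\mathcal E_0=\{\xi_{00}=-1\}$ has probability $p^2$. For $1\le t\le2$,
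\begin{equation}\label{eq:basic}
\E[R_w\mid\mathcal E_0]=2-2p,\qquad\E(C_w-t)^+\le\E(\xi_{10}-\xi_{00}-t)^+\le p^3.
\end{equation}
The first inequality is convexity. The second holds because $\xi_{10}-\xi_{00}>1$ requires $\xi_{10}=1$ and $\xi_{00}=-1$.

If $\alpha<1/9$, take $p=\sqrt\alpha$ and $t=1$. Then $M(R_w)\ge2(1-p)\alpha$ and $M(C_w)\le(1+p)\alpha$. This gives \eqref{eq:gain} in the stated range of $\lambda$.

For general $\alpha<1/2$, take $p=1/10$ and let $G$ be standard normal. For small $\beta>0$ there is $\kappa>0$ such that
\[
\beta p^2+(1-\beta)\Pr(G>\kappa)=\alpha.
\]
Use the global randomness to select the basic array with probability $\beta$. Otherwise let all entries be independent copies of $G/\kappa$. Given $w$, put $t=(1+|w|^2)^{1/2}\in[1,\sqrt2]$. In the Gaussian branch, both $R_w$ and $C_w$ have the law of $tG/\kappa$. Let $\mathcal E$ be $\mathcal E_0$ in the basic branch and $\{R_w>t\}$ in the Gaussian branch. Then $\Pr(\mathcal E)=\alpha$.

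Apply the lower bound in \eqref{eq:cvar} to $R_w$ and the upper bound to $C_w$. The Gaussian contributions cancel, and \eqref{eq:basic} leaves
\[
M(R_w)-M(C_w)\ge\beta\big[p^2(2-2p-t)-p^3\big]\ge\beta p^2\big(1.7-\sqrt2\big)>0.
\]
The last statement of Lemma \ref{lem:random} completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:dich}}
The zonoid case was proved in Section \ref{sec:pfgrid}. Otherwise, let $N$ be the support function of $\frac12(Q-Q)$, which is a norm on $\R^q$.

\begin{lemma}\label{lem:fourier}
If a norm $N$ is not the support function of a zonoid, then some array satisfies $\inf_w[\E N(R_w)-\E N(C_w)]>0$.
\end{lemma}

The proof is in Appendix \ref{app}. Multiply this array by an independent global random sign. Then $M(R_w)=\E N(R_w)$ and $M(C_w)=\E N(C_w)$, so Lemma \ref{lem:random} applies.\qed

\section{Scheduling from the Stored Values}\label{sec:forward}
In \cite{shao}, each allocation is chosen from the data of the current slot and the stored value function of the next slot. The lower bound carries over to such decisions.

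\begin{corollary}
Take $\alpha$ and $\lambda$ as in Theorem \ref{thm:grid}(ii). There is $c>0$ such that the following holds for large $n$, $T\ge2$ and $B\le e^{cn}/T^2$. Prepend a slot $0$ with a fixed initial state, and let any rule choose its allocation from its data and from $m_1$. For some instance from Theorem \ref{thm:grid}(ii) and some affine cost in slot $0$, the expected excess over the optimal total cost is at least $c\min\{1,\lambda^T\eps\}$, even if all later decisions are optimal.
\end{corollary}
\begin{proof}
Use the random instance of Lemma \ref{lem:lower}, with $c_0(z,z')=-\frac aK\sum_jf_{b_2j}(z')$. For a fixed seed, the chosen $z'$ is a function of $(m_1,b_2)$. Its total cost is
\[
a\Big(f_{b_2b_1}-\frac1K\sum_jf_{b_2j}\Big)(z')\in[-2a,2a].
\]
This has mean zero if $b_1$ is uniform and independent of $(m_1,b_2)$. By Lemma \ref{lem:pointer}, its actual mean is at least $-4aT\sqrt{B/K}$. By \eqref{eq:sep}, the optimal cost is at most $-a\gamma(1-1/K)$. For small $c$ and large $n$, the difference is at least $a\gamma/2$.
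\end{proof}

\section{Conclusion}\label{sec:concl}
When the optimal value functions are nearly affine and the grid imposes no limit, one backward pass with polynomial memory keeps the error, up to an additive constant, linear in the horizon. With general convex costs, a constant-load constraint can force exponential memory for the same guarantee, whatever approximator is used. For separable classes, the boundary between the two behaviors is exactly the zonoid condition. Our arguments do not settle the backlog fraction $\alpha=1/2$ or the power of several passes. It also remains open for which costs the algorithm of Theorem \ref{thm:upper} has a polynomial-time implementation.

\appendix
\section{Proof of Lemma \ref{lem:fourier}}\label{app}
Call $\E N(R_w)-\E N(C_w)$ the \emph{gain} of an array at $w$. Selecting one of two arrays by a global fair coin averages their gains. We build one array that gains when some weight is large, and one that gains when all weights are small.

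\emph{Step 1: A test function.} For a real even $\psi\in C_c^\infty(\R^q\setminus\{0\})$, put $\Lambda(\psi)=\int N(\theta)\check\psi(\theta)\,d\theta$, where $\check\psi$ is the inverse Fourier transform. We use the following criterion \cite[Chapter 6]{koldobsky}: $N$ is the support function of a zonoid, or equivalently $(\R^q,N)$ embeds isometrically in $L_1$, if and only if its Fourier transform is a nonpositive distribution on $\R^q\setminus\{0\}$. Since $N$ is even, our hypothesis gives an even $\psi_0\ge0$ with $\Lambda(\psi_0)>0$.

Homogeneity of $N$ gives $\Lambda(\psi(s\,\cdot))=s\Lambda(\psi)$ for $s>0$. On the unit sphere define $A\psi(u)=\int_0^\infty\psi(ru)r^{-2}\,dr$. Fix $\chi\in C_c^\infty(0,\infty)$ with $\int\chi(r)\,dr/r=1$. Write $\psi(\omega)=\int\psi(\omega)\chi(|\omega|/s)\,ds/s$, where only a compact range of $s$ contributes, and rescale each integrand. This yields
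\[
\Lambda(\psi)=\Lambda\Big(\chi(|\omega|)\int_0^\infty\psi(s\omega)\frac{ds}{s^2}\Big)=\Lambda\Big(|\omega|\chi(|\omega|)\,A\psi(\omega/|\omega|)\Big).
\]
Thus $\Lambda(\psi)=\Lambda_0(A\psi)$ for a linear functional $\Lambda_0$ on the smooth even functions on the sphere. For small $\delta>0$, the function $g=(A\psi_0+\delta)^{1/2}$ is smooth and even, and $\Lambda_0(g^2)>0$.

Choose $\phi\in C_c^\infty(0,\infty)$ with $\phi\ge0$ and $\phi=1$ on $[1/64,2]$. Define a real even Schwartz function $\eta$ by
\[
\hat\eta(\omega)=\phi(|\omega|)\,g(\omega/|\omega|).
\]
Then $\int\eta=0$. Scale $g$ so that $\int|\eta|=1$. For $\varsigma\in\{-1,0,1\}$, the function $\nu_\varsigma=|\eta|+\varsigma\eta$ is an even probability density with finite first moment.

\emph{Step 2: The first array.} Give row $i$ an independent uniform sign $\varsigma_i$. Given the signs, let $\xi_{ij}=G_{ij}+Y_{ij}$, with all terms independent, $G_{ij}$ standard Gaussian in $\R^q$, and $Y_{ij}\sim(1-p)\delta_0+p\nu_{\varsigma_i}$. Here $\delta_0$ is the point mass at $0$, and $p\in(0,1)$ will be small.

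Fix $w$ and discard its zero weights. Put $\tau^2=1+|w|^2\in[1,2]$ and $N_\tau(\theta)=\E N(\theta+\tau G_{00})$, and then set $w_0=1$. Define
\[
V_\varsigma(p)=\E N_\tau\Big(\sum_{j\ge0}w_jY_j\Big),\qquad Y_j\text{ independent with law }\delta_0+p(\nu_\varsigma-\delta_0).
\]
All these laws are symmetric. The entries of $R_w$ share one sign, whereas those of $C_w$ have independent signs. So the gain equals $\frac12(V_1(p)+V_{-1}(p))-V_0(p)$.

Each $V_\varsigma$ is a polynomial in $p$. Differentiating it replaces the law of one $Y_j$ by $\nu_\varsigma-\delta_0$, which produces an averaged finite difference of $N_\tau$ with step $w_j\theta$, $\theta\sim\nu_\varsigma$. The third derivatives of $N_\tau$ are bounded uniformly for $\tau\ge1$, because $N$ is Lipschitz. Since $\sum_{j\ge0}w_j=2$, for $p\in[0,1]$ we get
\[
|V_\varsigma'''(p)|\le\|D^3N_\tau\|_\infty\Big(2\int|\theta|\,\nu_\varsigma(\theta)\,d\theta\Big)^3\le C,
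\]
with $C$ independent of $w$. In the Taylor expansion of the gain at $p=0$, the terms of order $0$ and $1$ cancel. The coefficient of $p^2$ is $\sum_{0\le i<j}W_{ij}$, where
\begin{align*}
W_{ij}&=\iint N_\tau(w_i\theta+w_j\theta')\,\eta(\theta)\eta(\theta')\,d\theta\,d\theta'
=\Lambda\Big(\hat\eta(w_i\omega)\,\hat\eta(w_j\omega)\,e^{-\tau^2|\omega|^2/2}\Big)\\
&=\Lambda_0(g^2)\int_0^\infty\phi(w_ir)\,\phi(w_jr)\,e^{-\tau^2r^2/2}\,\frac{dr}{r^2}\ \ge0.
\end{align*}
If $w_j\ge1/64$ for some $j\ge1$, the interval $1\le r\le2$ gives $W_{0j}\ge c_2:=\Lambda_0(g^2)e^{-4}/2$. Thus the gain is always at least $-Cp^3$, and it is at least $c_2p^2-Cp^3$ when $\max_{j\ge1}w_j\ge1/64$.

\emph{Step 3: The second array.} Fix $\bar\theta$ with $N(\bar\theta)=1$. Let $\xi_{ij}=\beta\varsigma_iJ_{ij}\bar\theta$, where $\beta>0$, the $\varsigma_i$ are uniform signs, the $J_{ij}$ are Bernoulli with mean $1/4$, and all are independent. Conditioning on $J_{00}$ gives $\E N(R_w)=3\beta/8$. The triangle and Cauchy--Schwarz inequalities give
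\[
\E N(C_w)\le\frac\beta4+\frac\beta2\Big(\sum_{j\ge1}w_j^2\Big)^{1/2}.
\]
The gain is therefore always at least $-\beta$, and it is at least $\beta/16$ when $\max_{j\ge1}w_j<1/64$.

Take $\beta=p^{5/2}$. For every $w$, the sum of the two gains is at least
\[
\min\{c_2p^2-p^{5/2},\ p^{5/2}/16\}-Cp^3,
\]
which is positive for small $p$.\qed

\end{document}
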